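# Sharp Transfer of Approximation Rates between Koopman and Perron–Frobenius Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the Koopman operator $\mathcal U$ and the Perron–Frobenius operator $\mathcal P$ are adjoint, a rate of approximation for one yields a rate for the other, either weakly or in a basis warped by the dynamics. This paper determines how much of the rate survives in norm and in a fixed basis. We consider volume-preserving homeomorphisms $w$ of $\mathbb R^d$, $d\ge2$, that are the identity outside the unit cube and lie locally in $W^{r,p}$, with $0<r\le1$ and $1\le p\le\infty$. Haar approximations of $\mathcal U$ then converge on Lipschitz functions at rate $r$ in $L^p$. For every $1\le q\le\infty$ we find the optimal exponent $\sigma$ for the corresponding approximations of $\mathcal P$ in $L^q$. It is also the optimal exponent of $L^q$ smoothness of $w^{-1}$. If $r>(d-1)/d$ and $rp\ge d-1$, then $\sigma=d-(d-1)/r$ for $q\le rp/(d-1)$, and an explicit formula holds for larger $q$. In all other cases $\sigma=0$. In particular, for $d\ge3$ there is a volume-preserving homeomorphism that lies in $W^{1,p}$ for all $p<d-1$ and whose inverse lies in no space $W^{s,1}$ with $s>0$.

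## 1. Introduction

Finite dimensional approximations of $\mathcal U$ and $\mathcal P$ are standard tools in the study of nonlinear dynamics. One matrix and its transpose approximate both operators, and one might expect a single error analysis to serve for both. Kurdila and Bobade [14] develop such an analysis, with priors expressed through linear approximation spaces. They observe in their Example 5 that a rate for one operator carries over to its dual. For a deterministic system $x_{n+1}=w(x_n)$ this takes two forms. The rate for $\mathcal P$ holds in a weak\* sense (Example 12), or it holds in norm for wavelets warped by $w$ (Example 9). The relation of the warped spaces to Sobolev and Lipschitz spaces is left open (Example 8).

This paper determines how far the transfer can be improved to norm convergence in a fixed basis. We work in the favorable setting where $w$ is a volume-preserving homeomorphism, so that
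$$\mathcal Uf=f\circ w,\qquad \mathcal Pf=f\circ w^{-1}$$
are mutually inverse isometries of every $L^p$. The question then becomes how smooth $w^{-1}$ must be when $w\in W^{r,p}$.

### 1.1. Types of Approximation Problems

*The case when $r=1$.* The regularity of inverses of Sobolev homeomorphisms has been studied since the work of Ball [2]; see [10]. For $p\ge d-1$ and unit Jacobian, the cofactor formula gives $w^{-1}\in W^{1,p/(d-1)}$. Csörnyei, Hencl and Malý [6] prove that every $W^{1,d-1}_{\rm loc}$ homeomorphism has an inverse in $BV_{\rm loc}$. The positive part of our result is therefore known when $r=1$. Examples showing that $d-1$ cannot be lowered [9, 10] concern first derivatives of the inverse. We show that below $d-1$ every fractional derivative can be lost, even under the volume constraint.

*The case when $r<1$.* The closest result is due to De Lellis and Inauen [7]. They prove that the degree of a $C^{0,r}$ map on a Lipschitz domain lies in $W^{s,q}$ for $0\le s<d/q-(d-1)/r$. This yields the exponents $s<d-(d-1)/r$ in our problem when $p=\infty$ and $q=1$. Their counterexamples have unbounded degree, so they say nothing about homeomorphisms. The conditions $r>(d-1)/d$ and $rp>d-1$ appear in work on fractional Jacobians and injectivity [8, 11, 16]; see also [12]. We know of no earlier determination of the optimal smoothness of the inverse in this range.

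### 1.2. Approach and Philosophy

The rate for $\mathcal P$ is governed by the diameters of the preimages of small cubes. Each preimage is connected and has small volume, so it must be thin if it is long. When $rp>d-1$ a long thin continuum has positive capacity, and this limits the number of long preimages. The argument adapts the classical capacity estimate for continua to Haar expansions. On the line $rp=d-1$ we use degree theory and the extension method of [5, 7].

The lower bounds use two recursive constructions. In the first, preimages of cubes are tubes. In the second they are dumbbells, with their mass in two distant pieces joined by a thin neck. The nested structure follows Ponomarev-type examples [10] and self-similar mixing [1], and thin necks of small capacity are familiar from the tentacles of [3]. The main new device is an explicit incompressible flow that creates a neck. We place it at random, so that the distortions of successive levels do not accumulate.

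## 2. Overview of Primary Results

Let $d\ge2$ and $\Omega=[0,1]^d$. Let $\mathcal G$ be the set of homeomorphisms of $\mathbb R^d$ that preserve Lebesgue measure and equal the identity outside $\Omega$. The prior $\mathcal G^{r,p}$ consists of those $w\in\mathcal G$ with $w-\mathrm{id}\in W^{r,p}(\mathbb R^d)$, where $W^{r,\infty}=C^{0,r}$.

Let $\Pi_j$ average over the dyadic cubes of side $2^{-j}$ in $\Omega$. As in [14], set $\mathcal U_j=\Pi_j\mathcal U\Pi_j$ and $\mathcal P_j=\Pi_j\mathcal P\Pi_j$. We measure errors by
$$E_j(\mathcal P)_q=\sup\{\|(\mathcal P-\mathcal P_j)f\|_{L^q(\Omega)}:\ \mathrm{Lip}(f)\le1\},$$
and similarly for $\mathcal U$. Every $w\in\mathcal G^{r,p}$ with $r\le 1$ satisfies $E_j(\mathcal U)_p\lesssim2^{-rj}$. Define
$$\beta=d-\frac{d-1}{r},\qquad q_*=\frac{rp}{d-1},$$
$$\sigma=\begin{cases}\beta-\min\{d,\beta q_*\}\left(\dfrac1{q_*}-\dfrac1q\right)_+ & \text{if }\beta>0\text{ and }q_*\ge1,\\[2mm] 0&\text{otherwise.}\end{cases}$$
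Below, $\omega(u,\delta)_q$ denotes the $L^q(\Omega)$ modulus of continuity of $u$.

**Theorem 2.1.** *Let $d\ge2$, $0<r\le1$ and $1\le p,q\le\infty$.*

*(i) Every $w\in\mathcal G^{r,p}$ satisfies*
$$E_j(\mathcal P)_q+\omega(w^{-1},2^{-j})_q\lesssim2^{-\sigma j},$$
*with an additional factor $(1+j)^{1/q}$ when $1<q=q_*<\infty$.*

*(ii) There is a $w\in\mathcal G^{r,p}$ such that, for the observable $x_1$ and every $s>\sigma$,*
$$\limsup_{j\to\infty}2^{sj}\|(\mathcal P-\mathcal P_j)x_1\|_{L^q(\Omega)}=\infty .$$
*Moreover $w^{-1}\notin W^{s,q}(\Omega)$ for $\sigma<s\le1$.*

The last assertion shows that the loss is a property of $w^{-1}$, and is not caused by the choice of Haar functions. When $rp<d-1$, one map gives (ii) for all parameters at once (Theorem 5.3).

> **Example 1 (The Hilbert space setting).** Take $p=q=2$, the principal setting of [14]. For $d=2$ we get $\sigma=(2r-1)_+$. For $d=3$ we get $\sigma=0$ when $r<1$ and $\sigma=1/2$ when $r=1$. For $d\ge4$ we get $\sigma=0$ for all $r\le1$. Thus in four dimensions the Koopman approximations can converge at the full Haar rate $2^{-j}$ while their adjoints have no algebraic rate.

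> **Example 2 (Hölder maps, and a jump).** For $p=q=\infty$ and $r>(d-1)/d$, the inverse of a $C^{0,r}$ map in $\mathcal G$ is $C^{0,\beta}$, and $\beta$ is optimal. For fixed $p\in[d-1,d)$ the exponent is discontinuous in $r$. It jumps from $0$ to $(d-p)/q$ at $r=(d-1)/p$.

We do not treat $r>1$, and we do not decide whether the logarithmic factor in (i) is needed when $r<1$.

### 2.1. Notation and Basic Definitions

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_{r,p}$ for that of $W^{r,p}(\mathbb R^d)$. Constants in $\lesssim$ do not depend on the resolution level. For an open set $G$, let $\mathcal D(G)$ be the group of smooth volume-preserving diffeomorphisms with compact support in $G$. The interior of $\Omega$ is $\Omega^\circ$. Put
$$e_j(u)_p=\|u-\Pi_ju\|_p,\qquad D_j(w)_q=e_j(x_1\circ w^{-1})_q .$$
We use the standard estimates $e_j(u)_p\lesssim\omega(u,2^{-j})_p$, and $\omega(u,\delta)_p\lesssim\delta^r$ for $u\in W^{r,p}(\Omega)$.

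The quantity $e_j(u)_p$ is at most twice the distance from $u$ to the range of $\Pi_j$. Write $\mathcal P-\mathcal P_j=(I-\Pi_j)\mathcal P+\Pi_j\mathcal P(I-\Pi_j)$, and compare $f\circ w^{-1}$ with $f\circ\Pi_jw^{-1}$. This gives
$$E_j(\mathcal P)_q\le2e_j(w^{-1})_q+\sqrt d\,2^{-j},\qquad \|(\mathcal P-\mathcal P_j)x_1\|_q\ge\tfrac12D_j(w)_q. \tag{2.1}$$
The same holds for $\mathcal U$ and $w$. Since $\sigma\le1$, it suffices to bound $\omega(w^{-1},2^{-j})_q$ from above and $D_j(w)_q$ from below. Part (i) is trivial when $\sigma=0$.

## 3. Approximation of $\mathcal P$ when $rp\ge d-1$

This section proves Theorem 2.1(i). Away from the critical line, only the approximation rate of $w$ is used.

**Theorem 3.1.** *Suppose $0<r\le1$, $\beta>0$ and $q_*>1$. Let $w\in\mathcal G$ satisfy $e_i(w)_p\le M2^{-ri}$ for all $i\ge0$. Then the bound of Theorem 2.1(i) holds.*

*Proof.* Put $\delta=2^{-j}$. For a closed dyadic cube $Q$ of side $\delta$, let $R_Q\le1$ be the largest length of a coordinate projection of the connected set $w^{-1}(Q)$. Points at distance at most $\delta$ lie in cubes that intersect. Hence
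$$\omega(w^{-1},\delta)_q\lesssim\Big(\delta^d\sum_QR_Q^q\Big)^{1/q},\tag{3.1}$$
with a maximum when $q=\infty$.

Suppose first that $p=\infty$. Take the least $i\ge0$ with $2M2^{-ri}\le\delta$. At least $2^iR_Q$ cubes of level $i$ meet $w^{-1}(Q)$, and $w$ maps them into the $\delta$-neighborhood of $Q$. So $R_Q2^{-i(d-1)}\le(3\delta)^d$, which gives $R_Q\lesssim\delta^\beta$.

Now let $p<\infty$. Fix $R>0$, and let $N$ be the number of cubes with $R_Q\ge R$. We claim that
$$N\delta^d\lesssim(\delta^\beta/R)^{q_*}.\tag{3.2}$$
This is trivial if $R<2^p(3\delta)^d$. Otherwise let $k\ge0$ be the largest integer with $2^{k(d-1)}(3\delta)^d\le2^{-p}R$.

Using distance in the maximum norm, define
$$v_Q(x)=\big(1-\delta^{-1}\operatorname{dist}(w(x),Q)\big)_+ .$$
This function is continuous, equals $1$ on $w^{-1}(Q)$, and satisfies $\|v_Q\|_p^p\le(3\delta)^d$. For any $x,x'$, the difference $|v_Q(x)-v_Q(x')|$ is at most $|w(x)-w(x')|/\delta$, and it is nonzero for at most $2\cdot3^d$ cubes $Q$. Jensen's inequality on each cube of level $i$ gives
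$$\Big(\sum_Qe_i(v_Q)_p^p\Big)^{1/p}\lesssim\delta^{-1}e_i(w)_p\lesssim\delta^{-1}2^{-ri}.\tag{3.3}$$

If $R_Q\ge R$, some coordinate projection of $w^{-1}(Q)$ contains an interval of length $R$. Lift normalized Lebesgue measure on this interval by a Borel section. We obtain a probability measure $\nu_Q$ on $w^{-1}(Q)$ that gives mass at most $2^{-i}/R$ to each cube of level $i$. Thus every $g$ in the range of $\Pi_i$ satisfies
$$\|g\|_{L^p(\nu_Q)}\le(2^{i(d-1)}/R)^{1/p}\|g\|_p .$$
Apply this to the uniformly convergent series $v_Q=\Pi_kv_Q+\sum_{i\ge k}(\Pi_{i+1}-\Pi_i)v_Q$. By the choice of $k$,
$$1\le\tfrac12+\sum_{i\ge k}(2^{(i+1)(d-1)}/R)^{1/p}\,e_i(v_Q)_p .$$
Take the $\ell^p$ norm over the $N$ cubes, and use (3.3) and $rp>d-1$. The result is
$$N\lesssim\delta^{-p}R^{-1}2^{k(d-1-rp)} .$$
Since $2^{k(d-1)}\approx R\delta^{-d}$, this is (3.2).

Put $c_*=\min\{d,\beta q_*\}$. From (3.2) with $N\ge1$, and from $R_Q\le1$, we get $\max_QR_Q\lesssim\delta^{\beta-c_*/q_*}$. This settles $q=\infty$. For $q<\infty$, integrate the distribution bound (3.2), together with $N\delta^d\le1$, up to this maximum. The right side of (3.1) is then
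$$\lesssim\delta^\beta\ \ (q<q_*),\qquad \lesssim\delta^\beta(1+j)^{1/q}\ \ (q=q_*),\qquad \lesssim\delta^{\beta-c_*(1/q_*-1/q)}\ \ (q>q_*).\qquad\square$$

**Theorem 3.2.** *Suppose $0<r\le1$, $\beta>0$ and $q_*=1$. Every $w\in\mathcal G^{r,p}$ satisfies $\omega(w^{-1},\delta)_q\lesssim\delta^{\beta/q}$.*

*Proof.* Here $\beta=d-p$. Since $w^{-1}$ is bounded on $\Omega$, it suffices to treat $q=1$. For $r=1$ the claim follows from the theorem of [6] quoted in Section 1.1. So let $r<1$, which means $d-1<p<d$.

For $0<t<1$, let $u_t$ be the restriction of $w-\mathrm{id}$ to the hyperplane $x_1=t$. Its Gagliardo energy is
$$J(t)=\iint\frac{|u_t(y)-u_t(y')|^p}{|y-y'|^{2(d-1)}}\,dy\,dy' .$$
The standard slicing inequality gives $\int_0^1J(t)\,dt\lesssim\|w-\mathrm{id}\|_{r,p}^p$.

Let $\varphi_\lambda$ be a mollifier on $\mathbb R^{d-1}$ supported in the ball of radius $\lambda$. Let $\chi$ be smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. On the box $H_t=(t-2,t)\times(-2,3)^{d-1}$ define
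$$F(t-\lambda,y)=(t-\lambda,y)+\chi(\lambda)(\varphi_\lambda*u_t)(y).$$
Then $F$ is smooth in $H_t$, continuous on its closure, and equal to $w$ on $\partial H_t$.

For each $i\ge0$, divide the slab $2^{-i}\le\lambda\le2^{1-i}$ into cubes $S$ of side $2^{-i}$, and put $a_S=2^{-i}\sup_S|\nabla F|$. Up to a constant, $a_S$ is at most $2^{-i}$ plus the mean oscillation of $u_t$ on a ball of radius $C2^{-i}$ centered at the projection of the center of $S$. These balls have bounded overlap for each $i$. Since $p>d-1$,
$$\sum_Sa_S^p\lesssim1+\sum_{i\ge0}2^{2i(d-1)}\iint_{|y-y'|\le C2^{-i}}|u_t(y)-u_t(y')|^p\,dy\,dy'\lesssim1+J(t).$$

Let $g_S=\deg(F,S,\cdot)$. The set $w(\partial H_t)$ is null, and degree is additive and depends only on boundary values. Hence $\sum_Sg_S=\pm1_{w(H_t)}$ almost everywhere. The area formula gives $\|g_S\|_{L^1}\lesssim a_S^d$. The identity
$$\int g_S\operatorname{div}\psi=\int_{\partial S}\psi(F)\cdot(\operatorname{cof}\nabla F)\,n$$
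shows that $g_S$ has total variation $\lesssim a_S^{d-1}$. Therefore
$$\omega(g_S,\delta)_1\lesssim\min\{a_S^d,\delta a_S^{d-1}\}\le\delta^{d-p}a_S^p .$$
Finally, $x_1\circ w^{-1}=1-\int_0^11_{w(H_t)}\,dt$ on $\Omega$. Sum over $S$, integrate in $t$, and repeat for the other coordinates. $\square$

## 4. Lower Bounds from Iterated Function Systems

The first examples conjugate a self-affine iterated function system to a self-similar one. We use the following consequence of Moser's theorem, which is proved in Appendix A. An *admissible embedding* of a compact set $K$ is a smooth injective map, defined near $K$, with Jacobian determinant $1$.

**Lemma 4.1.** *Let $G\subset\mathbb R^d$ be bounded, open and connected, and let $K$ be a finite disjoint union of closed boxes.*

*(a) If $|K|<|G|$, there is an admissible embedding of $K$ into $G$.*

*(b) For any two admissible embeddings $\iota_0,\iota_1$ of $K$ into $G$, there is an $h\in\mathcal D(G)$ with $h\circ\iota_0=\iota_1$ near $K$.*

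For $\delta=2^{-m}$ and $N\le(4\delta)^{-d}$, we can choose closed dyadic cubes $Q_1,\dots,Q_N\subset\Omega^\circ$ of side $\delta$ at mutual distance at least $\delta$. Let $S_i$ be the homothety of ratio $\delta$ from $\Omega$ onto $Q_i$. A word $\mathbf i$ in a subscript denotes the corresponding composition of maps.

**Theorem 4.2.** *Let $0<r\le1$, $0<b\le1$ and $0<c\le d$, and suppose $b+c/q_*>\beta$. There are $w\in\mathcal G^{r,p}$ and $m\ge1$ such that*
$$D_{mk}(w)_q\ge\tfrac14\,2^{-mk(b+c/q)}\qquad\text{for all }k\ge1\text{ and }1\le q\le\infty.$$

*Proof.* For large $m$, set
$$\delta=2^{-m},\qquad\ell=\delta^b,\qquad t=\delta^{(d-b)/(d-1)},\qquad N=\lceil\delta^{c-d}\rceil,\qquad\theta=N\delta^d .$$
Then $t\le\ell\le\frac14$, $\ell t^{d-1}=\delta^d$, $N\le(4\delta)^{-d}$ and $\delta^c\le\theta\le2\delta^c$. The hypothesis is equivalent to $1+c/p>r(d-b)/(d-1)$. So for large $m$ we also have
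$$\delta\,t^{-r}\theta^{1/p}<1.\tag{4.1}$$

Choose affine maps $T_1,\dots,T_N$ with linear part $\operatorname{diag}(\ell,t,\dots,t)$, such that the tubes $T_i(\Omega)$ are disjoint and lie in $\Omega^\circ$. There is room for them, by centering each tube in a grid cell of twice its dimensions. Lemma 4.1(b) gives $h\in\mathcal D(\Omega^\circ)$ with $h\circ T_i=S_i$ on $\Omega$.

Let $w_0=\mathrm{id}$. Define $w_{k+1}=S_i\circ w_k\circ T_i^{-1}$ on $T_i(\Omega)$, and $w_{k+1}=h$ elsewhere. By induction $w_k\in\mathcal D(\Omega^\circ)$, and $w_k$ maps $T_{\mathbf i}(\Omega)$ onto $S_{\mathbf i}(\Omega)$ whenever $|\mathbf i|\le k$.

The difference $u_k=w_{k+1}-w_k$ vanishes outside the tubes $T_{\mathbf i}(\Omega)$ with $|\mathbf i|=k$, which have total measure $\theta^k$. On such a tube it equals $\delta^k(h-\mathrm{id})\circ T_{\mathbf i}^{-1}$. Similarly, $|w_{k+1}^{-1}-w_k^{-1}|\lesssim\ell^k$. So $w_k$ and $w_k^{-1}$ converge uniformly, and the limit $w$ belongs to $\mathcal G$. By interpolation,
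$$\|u_k\|_{r,p}\lesssim\|u_k\|_p^{1-r}\|u_k\|_{1,p}^r\lesssim(\delta t^{-r}\theta^{1/p})^k .$$
Hence $w\in\mathcal G^{r,p}$ by (4.1).

For $|\mathbf i|=k$, the map $w^{-1}$ carries the dyadic cube $S_{\mathbf i}(\Omega)$ onto $T_{\mathbf i}(\Omega)$ and preserves measure. On this cube, $x_1\circ w^{-1}$ is therefore uniformly distributed over an interval of length $\ell^k$, and its mean absolute deviation is $\ell^k/4$. It follows that $D_{mk}(w)_q\ge\frac14\ell^k\theta^{k/q}$. $\square$

To pass from a family of examples to a single one, we glue. Given $w^{(n)}\in\mathcal G$ and integers $1\le l_1<l_2<\cdots$, let $w$ be a rescaled copy of $w^{(n)}$ on $[2^{-l_n},2^{1-l_n}]^d$ for each $n$, and the identity elsewhere. Then $w\in\mathcal G$, and scaling gives
$$\|w-\mathrm{id}\|_{r,p}\le\sum_n2^{-l_n(1-r+d/p)}\|w^{(n)}-\mathrm{id}\|_{r,p},\tag{4.2}$$
$$D_{j+l_n}(w)_q\ge2^{-l_n(1+d/q)}D_j(w^{(n)})_q.\tag{4.3}$$

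*Proof of Theorem 2.1(ii) when $q_*\ge1$.* If $r=1$ and $p=\infty$, then $\sigma=1$ and the identity map suffices. Otherwise there are pairs $(b,c)$ allowed in Theorem 4.2 with $b+c/q$ arbitrarily close to $\sigma$:

- If $\beta\le0$, let $b,c\downarrow0$.
- If $\beta>0$ and $p=\infty$, let $b\downarrow\beta$ and $c\downarrow0$.
- If $\beta>0$ and $q\le q_*<\infty$, take $b=\beta$ and let $c\downarrow0$.
- If $\beta>0$ and $q>q_*$, take $c=c_*=\min\{d,\beta q_*\}$ and let $b\downarrow\beta-c_*/q_*$.

Glue examples whose exponents tend to $\sigma$. Since $1-r+d/p>0$, the $l_n$ can be chosen so that (4.2) converges. Then (4.3) gives $\limsup_j2^{sj}D_j(w)_q=\infty$ for all $s>\sigma$. The remaining assertions follow from Section 2.1. $\square$

## 5. Approximation of $\mathcal P$ when $rp<d-1$

Tubes do not give $\sigma=0$ when $\beta>0$, and we now replace them by dumbbells. In Sections 5.1 and 5.2 we translate $\Omega$ and its dyadic grid so that $\Omega=[-\frac12,\frac12]^d$. We write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\rho=|y|$.

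Distortion is measured by
$$L_w(x)=\sup_{x'\ne x}\frac{|w(x')-w(x)|}{|x'-x|}.$$
It satisfies $L_{f\circ g}(x)\le L_f(g(x))L_g(x)$, and $L_w\ge1$ for $w\in\mathcal G$. For $w\in\mathcal D(\Omega^\circ)$, $0<r\le1$ and $p<\infty$,
$$\|w-\mathrm{id}\|_{r,p}^p\lesssim\int_\Omega L_w^{rp}.\tag{5.1}$$
This is clear for $r=1$. For $r<1$, the function $u=w-\mathrm{id}$ satisfies $|u(x+h)-u(x)|\lesssim\min\{1,L_w(x)|h|\}$, and $\int\min\{1,L|h|\}^p|h|^{-d-rp}\,dh=CL^{rp}$.

### 5.1. An Incompressible Flow that Creates a Neck

**Lemma 5.1.** *There are constants $0<\eta<\gamma\le1/64$ and $C$, depending only on $d$, with the following property. For each $0<\tau<1$ there is a smooth volume-preserving diffeomorphism $\kappa$, supported in $\{|x|\le1/16\}$, such that*

*(a) $L_\kappa(x)\le C(1+1/\rho)$;*

*(b) $\kappa$ maps $\{|z|\le\eta,\ \rho\ge\tau\}$ into $\{|z|\le\gamma,\ \rho\ge\gamma\}$.*

*Proof.* Let $\epsilon=1/64$. Take a smooth cutoff $\chi$ that equals $1$ for $|x|\le3\epsilon$ and $0$ for $|x|\ge4\epsilon$. Put $R=(z^2+\rho^2+\tau^2)^{1/2}$ and $\psi=\chi/R$. The field
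$$u=\big(-z\operatorname{div}_y(\psi y),\ \partial_z(z\psi)\,y\big)$$
is smooth and divergence free. Uniformly in $\tau$, it is bounded, and on $\{|x|\ge\epsilon\}$ it satisfies $|\nabla u|\le C$ and $|u_z|\le C|z|$.

Fix $t_0>0$, independent of $\tau$, with $t_0\sup|u|\le\epsilon/2$. Let $\kappa$ be the time-$t_0$ map of $u$, and put $\gamma=\min\{t_0/12,\epsilon\}$.

A trajectory that starts in $|x|>2\epsilon$ stays in $|x|\ge\epsilon$. For such initial points $|\nabla\kappa|\le C$ and $|z(t_0)|\le C|z(0)|$. If also $|z(0)|\le\eta\le\epsilon/2$, then $\rho(t_0)\ge\epsilon$. So (b) holds for these points when $\eta$ is small.

A trajectory that starts in $|x|\le2\epsilon$ stays where $\chi=1$. There $u=(-Bz,Ay)$, with
$$A=\frac{\rho^2+\tau^2}{R^3},\qquad B=\frac{d-1}{R}-\frac{\rho^2}{R^3}\ge\frac{z^2}{R^3}.$$
Thus $|z|$ does not increase and $\rho$ does not decrease. If $\rho(0)\ge\tau$, then $R^2\le3\max\{\rho,|z|\}^2$ throughout, and
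$$\frac d{dt}(\rho-|z|)\ge\frac{\rho^3+|z|^3}{R^3}\ge\frac16 .$$
Hence $\rho(t_0)\ge t_0/6-\eta\ge\gamma$, which proves (b).

Along these inner trajectories we have $\nabla_y(Ay)=AI+\rho A_\rho\,e_\rho\otimes e_\rho$, where $e_\rho=y/\rho$. Direct differentiation gives
$$\partial_z(-Bz)=-\frac{(d-2)\rho^2+(d-1)\tau^2}{R^3}-\frac{3\rho^2z^2}{R^5}\le0,\qquad \rho A_\rho=-\frac{\rho^2}{R^3}+\frac{3\rho^2z^2}{R^5}\le\frac{3\rho|z|}{R^3},$$
$$|\rho A_z|\le\frac{3\rho|z|}{R^3},\qquad|zB_\rho|\le\frac{(d+1)\rho|z|}{R^3}.$$
Since $A=\dot\rho/\rho\ge0$, every vector $v$ satisfies
$$v\cdot(\nabla u)v\le\Big(\frac{\dot\rho}{\rho}+C\frac{\rho|z|}{R^3}\Big)|v|^2 .$$
The last term vanishes if $z=0$. Otherwise $\zeta=\log(\rho/|z|)$ satisfies $\dot\zeta=A+B\ge1/R$, and so
$$\int_0^{t_0}\frac{\rho|z|}{R^3}\,dt\le\int_{\mathbb R}\frac{d\zeta}{2\cosh\zeta}=\frac\pi2 .$$
Gronwall's inequality yields $|\nabla\kappa|\le C\rho(t_0)/\rho(0)\le C/\rho(0)$.

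We have shown that $|\nabla\kappa|\le C(1+1/\rho)$ everywhere. This bounds the quotient in $L_\kappa(x)$ when $|x'-x|\le\rho/2$. For the other $x'$, use $|\kappa-\mathrm{id}|\le1/8$. $\square$

### 5.2. A Random Iteration

**Proposition 5.2.** *Let $0<a<d-1$ and $m\ge3$. There is an $M<\infty$ such that, for every $n\ge1$, some $w\in\mathcal D(\Omega^\circ)$ satisfies*
$$\int_\Omega L_w^a\le M,\qquad D_{mn}(w)_1\ge2^{-3dn-3}.$$

*Proof.* Constants in this proof may depend on $a,m,d$, but not on $n$ or $\tau$.

**Step 1: the basic map.** Let $\delta=2^{-m}$ and $N=(8\delta)^{-d}$, and choose $Q_i$ and $S_i$ as in Section 4. Define
$$B^\pm=\{x\in\Omega:\pm z\ge\eta\},\qquad G=\{x\in\Omega^\circ:|z|>\gamma\ \text{ or }\ \rho<\gamma/2\}.$$
Choose homotheties $T_i^\pm$ of ratio $\delta$ such that the cubes $T_i^\pm(\Omega)$ are disjoint and lie in $\Omega^\circ\cap\{\pm z>1/4\}$.

The set $G$ is connected and $|G|>8^{-d}$. By Lemma 4.1(a), the union of the $Q_i$ has an admissible embedding into $G$. By Lemma 4.1(b), applied in $G$, we may arrange that it equals the translation $T_i^\pm\circ S_i^{-1}$ near each $S_i(B^\pm)$. Applying Lemma 4.1(b) again, in $\Omega^\circ$, we obtain $\phi\in\mathcal D(\Omega^\circ)$, independent of $\tau$, with
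$$\phi^{-1}(Q_i)\subset G,\qquad\phi\circ T_i^\pm=S_i\ \text{ near }B^\pm .$$

For $\xi\in\mathbb R^{d-1}$ with $|\xi|\le\gamma/2$, let $\kappa_\xi$ be the map $\kappa$ conjugated by the translation $(0,\xi)$. Put $h_\xi=\phi\circ\kappa_\xi$. Since $\kappa_\xi$ is supported in $\{|x|\le1/8\}$, Lemma 5.1 gives three properties.

1. On the $r_0$-neighborhood of $T_i^\pm(B^\pm)$, the map $h_\xi$ is the translation $S_i\circ(T_i^\pm)^{-1}$. Here $r_0>0$ is independent of $\xi$ and $\tau$.
2. $L_{h_\xi}(x)\le C/|y-\xi|$ for $x\in\Omega$.
3. If $|z|<\eta$ and $h_\xi(x)\in\bigcup_i Q_i$, then $|y-\xi|<\tau$.

**Step 2: the recursion.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{|\xi|\le\gamma/2\}$. Set
$$w_0=\mathrm{id},\qquad w_{n+1}=\widehat w_n\circ h_{\xi_{n+1}},$$
where $\widehat w_n=S_i\circ w_n\circ S_i^{-1}$ on $Q_i$ and $\widehat w_n=\mathrm{id}$ elsewhere. All $w_n$ lie in $\mathcal D(\Omega^\circ)$ and are supported in one fixed compact subset of $\Omega^\circ$.

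By property 1, $w_{n+1}\circ T_i^\pm=S_i\circ w_n$ on $B^\pm$. Since $T_i^\pm(B^\pm)\subset B^\pm$, induction gives $w_n\circ T_{\mathbf i}^\pm=S_{\mathbf i}$ on $B^\pm$ for $|\mathbf i|=n$. Each dyadic cube $S_{\mathbf i}(\Omega)$ thus contains two sets of relative measure at least $1/4$, on which $z\circ w_n^{-1}$ is respectively $\ge1/4$ and $\le-1/4$. These cubes have total measure $8^{-dn}$. Hence $D_{mn}(w_n)_1\ge8^{-dn}/8$ for every realization.

**Step 3: pointwise distortion.** The map $\widehat w_n$ moves points by at most $\sqrt d\,\delta$. The cubes $Q_i$ are $\delta$-separated, and the supports inside them stay a fixed distance from their boundaries. So for a large constant $C_0$,
$$L_{\widehat w_n}\le C_0\ \text{ off }\textstyle\bigcup_i Q_i,\qquad L_{\widehat w_n}\le\max\{C_0,L_{w_n}\circ S_i^{-1}\}\ \text{ on }Q_i .$$
We also take $C_0\ge1+2\sqrt d/r_0$, and put $\Lambda_n=\max\{C_0,L_{w_n}\}$.

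Fix $x\in\Omega$ and write $\xi=\xi_{n+1}$. If $h_\xi(x)\in Q_i$, let $x^+=S_i^{-1}(h_\xi(x))$. There are three cases.

- **(A)** The point $x$ lies in some $T_i^\pm(B^\pm)$. Then $x^+$ does not depend on $\xi$, and $\Lambda_{n+1}(x)\le\Lambda_n(x^+)$. Indeed, property 1 handles the quotients with $|x'-x|<r_0$, and the others are at most $1+2\sqrt d/r_0$.
- **(B)** The point $h_\xi(x)$ lies in no $Q_i$. Then $\Lambda_{n+1}(x)\le C/|y-\xi|$ by property 2.
- **(C)** Neither holds. Then $\Lambda_{n+1}(x)\le C\Lambda_n(x^+)/|y-\xi|$. By property 1 and injectivity, $x^+\notin B^+\cup B^-$, so $x^+$ lies in the slab $\{|z|<\eta\}$.

**Step 4: expectations.** Since $a<d-1$, we have, uniformly in $y$,
$$\mathbb E|y-\xi|^{-a}\le C,\qquad\mathbb E\big[|y-\xi|^{-a}\,1_{|y-\xi|<\tau}\big]\le C\tau^{d-1-a}.$$
Let $\alpha_n$ be the supremum of $\mathbb E\Lambda_n(x)^a$ over $x\in\Omega$ with $|z|<\eta$. For such $x$, case (A) cannot occur, and case (C) requires $|y-\xi|<\tau$ by property 3. The map $w_n$ is independent of $\xi$. Conditioning on $\xi$ gives
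$$\alpha_{n+1}\le C+C\tau^{d-1-a}\alpha_n .$$
Fix $\tau$ so that $C\tau^{d-1-a}\le1/2$. Then $\sup_n\alpha_n<\infty$.

Now let $\alpha_n'$ be the same supremum over all of $\Omega$. The three cases give $\alpha'_{n+1}\le\max\{\alpha_n',\,C+C\alpha_n\}$. So $M=\sup_n\alpha_n'$ is finite, and $\mathbb E\int_\Omega L_{w_n}^a\le M$. Some realization of $w_n$ has the required properties. $\square$

### 5.3. A Single Counterexample

**Theorem 5.3.** *For each $d\ge2$ there is a $w\in\mathcal G$, smooth away from one point, with the following properties.*

*(a) $w\in\mathcal G^{r,p}$ whenever $0<r\le1$, $p\ge1$ and $rp<d-1$.*

*(b) $\limsup_j2^{sj}D_j(w)_1=\infty$ for every $s>0$. In particular $w^{-1}$ lies in no $W^{s,1}(\Omega)$ with $s>0$.*

*Proof.* Choose positive numbers $a_n\uparrow d-1$ and integers $m_n>3dn$. Let $M_n$ be the constant of Proposition 5.2 for $(a_n,m_n)$. Choose increasing integers $l_n\ge1$ with $2^{-dl_n}M_n\le2^{-n}$.

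Since $m_n/n>3d$, a sufficiently large depth in Proposition 5.2 gives a map $w^{(n)}\in\mathcal D(\Omega^\circ)$ and a level $j_n$ with
$$\int_\Omega L_{w^{(n)}}^{a_n}\le M_n,\qquad 2^{j_n/n}D_{j_n}(w^{(n)})_1\ge n\,2^{l_n(1+d)} .$$
Glue these maps as in Section 4. The result is smooth except at the point where the cubes accumulate.

If $rp<d-1$, then $rp\le a_n$ for all large $n$. By (5.1), the corresponding terms of (4.2) are $\lesssim(2^{-dl_n}M_n)^{1/p}\le2^{-n/p}$. The finitely many other terms come from smooth maps. This proves (a).

By (4.3), $2^{(j_n+l_n)/n}D_{j_n+l_n}(w)_1\ge n$ for every $n$. This proves (b). $\square$

Since $D_j(w)_q\ge D_j(w)_1$, Theorem 5.3 and (2.1) give Theorem 2.1(ii) when $q_*<1$. This completes the proof of Theorem 2.1.

Bouchala, Hencl and Zhu [4] prove that weak $W^{1,p}$ limits of homeomorphisms are injective almost everywhere when $p>\lfloor d/2\rfloor$ and the limit has positive Jacobian. Proposition 5.2 is consistent with this, since the dumbbells at depth $n$ have total measure $8^{-dn}$. It shows that for $p<d-1$ such injectivity comes with no algebraic rate for the inverses.

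## Appendix A. Volume-Preserving Rearrangement of Boxes

Lemma 4.1 follows from two classical results, valid for a connected open set $V\subset\mathbb R^d$ with $d\ge2$.

- *The disc theorem* [13, Chapter 8]. Two orientation-preserving smooth embeddings into $V$ of a finite disjoint union of closed $d$-balls differ by a compactly supported diffeomorphism of $V$.
- *Moser's theorem* [15], in its compactly supported form. Suppose $\varrho>0$ is smooth, and $\varrho-1$ has compact support in $V$ and integral zero. Then some compactly supported diffeomorphism $g$ of $V$ satisfies $g^*(\varrho\,dx)=dx$.

*Proof of Lemma 4.1.* For (a), let $\iota$ map the boxes by homotheties onto small disjoint boxes in $G$. Since $|K|<|G|$, there is a density $\varrho$ as in Moser's theorem on $G$ that equals $1/\det\nabla\iota$ near $\iota(K)$. Then $g^{-1}\circ\iota$ is admissible.

For (b), enlarge the boxes slightly to disjoint smooth convex bodies, in two stages $K\Subset K'\Subset K''$, so that both embeddings are defined near $K''$. The disc theorem gives a compactly supported diffeomorphism $h_0$ of $G$ with $h_0\circ\iota_0=\iota_1$ on $K''$. The function $\det\nabla h_0-1$ has integral zero, and it has compact support in the connected open set $V=G\setminus\iota_0(K')$. Apply Moser's theorem on $V$ with $\varrho=\det\nabla h_0$, and take $h=h_0\circ g$. $\square$
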